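# Exactly Sparse Targets in Convex Hulls of Sobolev Dictionaries: Entropy Penalization and Local Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\{h_t: t\in I\}$ be a uniformly bounded dictionary indexed by the unit cube or the torus of dimension $k$. Suppose that the $L_2$-distance between mixtures is equivalent to the Sobolev distance of order $-\alpha$ between their mixing measures, and that $\beta:=2\alpha-k>0$. For a loss of quadratic type, let

$$\lambda_\varepsilon:=\operatorname{argmin}_\lambda\Big[P(\ell\bullet f_\lambda)+\varepsilon\int\lambda\log\lambda\Big].$$

We study $\lambda_\varepsilon$ when the target is a mixture with respect to a possibly singular measure $\Lambda_*$ supported in the interior of $I$. If $\Lambda_*$ has local dimension $a(t)$ and $\alpha\le 5/2$, then

$$\frac{\log\lambda_\varepsilon(t)}{\log(1/\varepsilon)}\to\frac{k-a(t)}{\beta+a(t)}\quad\text{in }L_1(\Lambda_*).$$

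For every $\alpha>5/2$, this fails for some target. For $\alpha\le2$, the excess risk is always $O(\varepsilon)$. For finitely many atoms and the quadratic loss, it is asymptotic to $k\varepsilon/\min(\beta,4)$, under a homogeneity assumption if $\beta\le4$. For the monotone functions dictionary, $\lambda_\varepsilon(t)\le C\varepsilon/\operatorname{dist}(t,\operatorname{supp}\Lambda_*)^2$. If the dictionary has Rademacher complexity $O(n^{-1/2})$, the empirical solution obeys these laws for $\varepsilon\gg n^{-1/2}$.

## 1 Introduction

Entropy penalization was studied as a method of sparse recovery in [Kol09] for finite dictionaries, and by Koltchinskii and Minsker [KM10] for infinite ones. The sparse oracles of [KM10] are smooth spikes on a positive background, and the bounds depend on the alignment coefficient $\gamma(\log\lambda)$, which is typically a Sobolev norm of $\log\lambda$. A mixture of finitely many elements of a continuous dictionary has no density at all, and neither has a mixture along a curve or a Cantor set. In this paper, we ask what the method does with such exactly sparse targets.

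Let $(X,Y)$ be a random couple in $S\times T$ with distribution $P$. Let $\Pi$ be the law of $X$, and let $P_n$ be the empirical distribution of $n$ independent copies of $(X,Y)$. Let $I$ be $[0,1]^k$ or $\mathbb T^k$, equipped with Lebesgue measure, and let $h_t:S\to[-1,1]$, $t\in I$, be jointly measurable. For a signed measure $u$ on $I$, put $f_u:=\int h_t\,u(dt)$. Densities are identified with the measures they define. Write $(\ell\bullet f)(x,y):=\ell(y,f(x))$ and $H(\lambda):=\int\lambda\log\lambda$, and consider

$$\lambda_\varepsilon:=\operatorname{argmin}\big[P(\ell\bullet f_\lambda)+\varepsilon H(\lambda)\big],\qquad \hat\lambda_\varepsilon:=\operatorname{argmin}\big[P_n(\ell\bullet f_\lambda)+\varepsilon H(\lambda)\big],\tag{1.1}$$

where the minima are over all probability densities. The excess risk of $f$ is denoted by $\mathcal E(f)$. We assume that the risk is minimized at $f_*=f_{\Lambda_*}$ for some probability measure $\Lambda_*$, and that the dictionary satisfies the Sobolev condition (2.1) below. Except for the results on monotone functions, $\Lambda_*$ is supported away from the boundary of $I$.

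Our first aim is to find what replaces the alignment coefficient. It turns out to be the dimension of $\Lambda_*$. For $\alpha\le5/2$, the height of $\lambda_\varepsilon$ at a typical point of local dimension $a$ is $\varepsilon^{-\kappa+o(1)}$, where $\kappa=(k-a)/(\beta+a)$. The logarithmic average of $\mathcal E(f_{\lambda_\varepsilon})/\varepsilon$ converges to the mean of $\kappa$, and the threshold $5/2$ is sharp (Theorem 2). Since $\kappa$ decreases in $a$, *sparser targets have larger approximation error* in this sense.

For $\alpha\le2$, the error never exceeds $C\varepsilon$ (Theorem 1). For finitely many atoms and the quadratic loss, it is asymptotic to $k\varepsilon/\min(\beta,4)$, whatever the number, positions and weights of the atoms (Theorem 3, which needs condition (2.2) if $\beta\le 4$).

Next, we turn to approximate sparsity. For atomic targets, Theorem 3 implies that the additive term in the sparsity inequalities of [KM10, Theorem 1] does not tend to zero for any choice of oracle. For the monotone functions dictionary, we show that the density away from the support is nevertheless $O(\varepsilon)$ for every target. For the quadratic loss, we also find its limiting shape, which depends only on the support (Theorem 4). Finally, we transfer the results to $\hat\lambda_\varepsilon$. In particular, $\hat\lambda_\varepsilon$ yields a consistent estimator of the local dimension (Theorem 5).

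Classical rates for maximum entropy regularization require smoothness of the logarithm of the true density (see, e.g., [EL93]). Without it, mollifying the target gives a bound of order $\varepsilon\log(1/\varepsilon)$; see [Chi22], where the exponent 4 for smooth dictionaries also appears. Concentration of solutions of (1.1) near finitely many spikes was recently proved for Gaussian index models, with rates up to logarithmic factors [SWLS26]. Separated spikes under $L_1$-penalization are studied in [KM14]. Dual certificates, as in [ACG15], bound the mass away from the spikes by a multiple of $\|f_\lambda-f_*\|$, which here gives $\sqrt\varepsilon$ rather than $\varepsilon$.

The closest analogues of our results concern entropic optimal transport. There, the dimensions of the marginals control the term of order $\varepsilon\log(1/\varepsilon)$ [CPT23], [EN24], and cost and entropy can be estimated separately [MS25]. As far as we know, the exponent $\kappa$, the threshold $5/2$ and the limits in Theorems 3 and 4 are new. We do not know whether the uniform bound $C\varepsilon$ extends to $\alpha>2$.

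## 2 Preliminaries

**Assumptions on the loss and the target.** The loss is of quadratic type. That is, $\ell(y,\cdot)$ is convex and twice differentiable, $\ell(y,0)$ and $\ell'(y,0)$ are bounded, and $0<2m\le\ell''\le2M$ on $T\times[-1,1]$. Optimality of $f_*=f_{\Lambda_*}$ is used in the form $\mathbb E[\ell'(Y,f_*(X))\mid X]=0$. Writing $\|\cdot\|$ for the norm of $L_2(\Pi)$, we have

$$m\|f_\lambda-f_*\|^2\le\mathcal E(f_\lambda)\le M\|f_\lambda-f_*\|^2.$$

For the quadratic loss, with $T$ bounded, $m=M=1$.

In Sections 3 and 4, the support of $\Lambda_*$ is at distance at least $\rho_0\in(0,1/2]$ from the boundary of $I$. This is no restriction on the torus. Throughout, $\varepsilon\le1/2$ and $L:=\log(1/\varepsilon)$.

**Assumptions on the dictionary.** Let $\|\cdot\|_s$ be the norm $\|(1-\nabla^2)^{s/2}\cdot\|_{L_2}$ of the Sobolev space $W^s$, taken on $\mathbb R^k$ or $\mathbb T^k$ as appropriate. We assume that, for some $\alpha>k/2$ and $A\ge1$,

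$$A^{-1}\|u\|_{-\alpha}\le\|f_u\|\le A\|u\|_{-\alpha}\tag{2.1}$$

for all signed measures $u$ on $I$ of total mass zero. The left inequality is the dual form of the alignment condition (3.1) of [KM10]. Unless stated otherwise, constants $c,C$ depend only on $\ell,k,\alpha,A,\rho_0$.

In one place we also need asymptotic homogeneity: for some $A_0>0$ and all sequences of such measures,

$$u_i\to0\text{ weakly in }W^{-\alpha}\quad\Longrightarrow\quad\|f_{u_i}\|^2-A_0\|u_i\|_{-\alpha}^2\to0.\tag{2.2}$$

Condition (2.1) holds for the following versions of the three examples of [KM10].

*Location dictionary.* Let $h_t=h(\cdot-t)$ on $\mathbb T^k$, with $|\hat h(z)|\asymp|z|^{-\alpha}$ for $z\neq0$. If the density of $\Pi$ is bounded above and away from zero, then (2.1) holds. If $\Pi$ is uniform and $|z|^\alpha|\hat h(z)|$ converges, then (2.2) holds too.

*Fourier dictionary.* Let $h_t(x)=\cos\langle t_0+t,x\rangle$ with $t_0=(1,\dots,1)$, and let $\Pi$ have density of order $(1+|x|)^{-2\alpha}$. Then $f_u$ is the Fourier transform of a symmetrized shift of $u$. Since $t_0+I$ is disjoint from its reflection, (2.1) holds.

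*Monotone functions dictionary.* Let $h_t=1_{[0,t]}$ and let $\Pi$ be uniform on $[0,1]$. If $u$ has mass zero, then $f_u'=-u$, so $\|u\|_{-1}^2=\|f_u\|^2-\|f_u\|_{-1}^2$. The last term is a compact quadratic form bounded by $\|f_u\|^2/2$. Thus both conditions hold, with $\alpha=\beta=k=1$.

**Stationary densities.** We write $\langle v,u\rangle:=\int v\,du$ and often use the Gibbs inequality

$$\langle v,\lambda\rangle\le H(\lambda)+\log\int_I e^v.\tag{2.3}$$

Problems (1.1) have unique solutions, since $H$ is strictly convex and its sublevel sets are weakly compact in $L_1$. Each solution also minimizes the functional in which the risk is replaced by its linearization. By the case of equality in (2.3),

$$\log\lambda_\varepsilon(t)=\text{const}-\varepsilon^{-1}P(\ell'\bullet f_{\lambda_\varepsilon})h_t,$$

and similarly for $\hat\lambda_\varepsilon$ with $P_n$. We use these versions of the densities, which are defined at every $t$.

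To treat both solutions at once, call a density $\lambda$ *$b$-stationary* if

$$\sup_I|\log\lambda-w|\le b\quad\text{for some function}\quad w(t)=\text{const}-\varepsilon^{-1}P(\ell'\bullet f_\lambda)h_t.$$

In particular, $\lambda_\varepsilon$ is $0$-stationary. Put $u:=\lambda-\Lambda_*$. Conditioning on $X$ gives

$$w(t)=\text{const}-\varepsilon^{-1}\Pi(c_\lambda f_uh_t)\tag{2.4}$$

for a function $c_\lambda$ with $2m\le c_\lambda\le2M$. We also put

$$\delta:=\|f_u\|,\qquad\Delta:=-\langle w,u\rangle,\qquad[w]:=\inf\{\|v\|_\alpha: v-w\text{ is constant on }I\}.$$

**Proposition 1** *Every $b$-stationary density satisfies*

$$2m\delta^2\le\varepsilon\Delta\le2M\delta^2,\qquad[w]\le C\delta/\varepsilon,\qquad|H(\lambda)+\Delta-\langle w,\Lambda_*\rangle|\le b.$$

*Moreover, $\max w\le b+CL$ and $\Delta\le2b+CL$.*

**Proof:** The first claim follows from (2.4). By (2.1) and (2.4), $|\langle w,\nu\rangle|\le(2MA\delta/\varepsilon)\|\nu\|_{-\alpha}$ for all $\nu$ of mass zero on $I$. This functional is therefore represented by some $v\in W^\alpha$ with $\|v\|_\alpha\le2MA\delta/\varepsilon$. Taking differences of point masses shows that $v-w$ is constant on $I$. The third claim is the inequality $|H(\lambda)-\langle w,\lambda\rangle|\le b$.

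Since $\delta\le2$, the function $w$ is Hölder continuous with constant $C/\varepsilon$. Hence $w\ge\max w-1$ on a set of measure at least $c\varepsilon^C$. As $\int e^w\le e^b$, this bounds $\max w$. The bound on $\Delta$ then follows from $H\ge0$. ∎

**Sobolev estimates.** Let $\mathcal Q_j$ be the family of half-open dyadic cubes in $I$ of side $2^{-j}$. Denote the side of $Q$ by $r_Q$ and its concentric dilates by $2Q$ and $3Q$. Fix an integer $p>\alpha$. Functions on the torus are viewed as periodic functions.

Decompose $v\in W^\alpha$ into dyadic frequency bands, $v=\sum_{i\ge0}v_i$, and put $e_i:=2^{i\alpha}\|v_i\|_{L_2}$. Then $\sum e_i^2\asymp\|v\|_\alpha^2$. The Sobolev embedding on cubes of side $2^{-\max(i,j)}$ gives, for the derivatives of order $s\le\max(p,2)$,

$$\Big(\sum_{Q\in\mathcal Q_j}\sup_{3Q}|D^sv_i|^2\Big)^{1/2}\le C\,2^{k\max(i,j)/2}\,2^{i(s-\alpha)}e_i.\tag{2.5}$$

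The next two lemmas are of a standard type (cf. [FJ85]).

**Lemma 1** *Let $\eta_Q$ be smooth functions supported in $3Q$, with $|D^s\eta_Q|\le Cr_Q^{-s}$ for $s\le p$. Then*

$$\Big\|\sum_Qc_Q\eta_Q\Big\|_\alpha^2\le C\sum_Qc_Q^2r_Q^{-\beta},\qquad\sum_Qr_Q^\beta\langle\eta_Q,\nu\rangle^2\le C\|\nu\|_{-\alpha}^2.$$

**Proof:** Let $g_j$ be the sum over $\mathcal Q_j$, and put $s_j^2:=2^{j\beta}\sum_{\mathcal Q_j}c_Q^2$. By bounded overlap, $\|g_j\|_0\le C2^{-j\alpha}s_j$ and $\|g_j\|_p\le C2^{j(p-\alpha)}s_j$. So the $i$-th band of $g_j$ has $W^\alpha$-norm at most $Cs_j\min(2^{(i-j)\alpha},2^{(j-i)(p-\alpha)})$. Young's inequality gives the first bound, and the second is its dual. ∎

**Lemma 2** *Let $v\in W^\alpha$ and $\omega(t,r):=\sup_{|z|_\infty\le r}|v(t+z)+v(t-z)-2v(t)|$.*

*(i) If $\alpha\le2$, then for every family $\mathcal P$ of disjoint dyadic cubes,*
$$\sum_{Q\in\mathcal P}r_Q^{-\beta}\sup_{t\in Q}\omega(t,r_Q)^2\le C\|v\|_\alpha^2.$$

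*(ii) If $\nu\ge0$ has mass at most 1 and $\nu(Q)\le C_0r_Q^{a}$ for all dyadic cubes, then*
$$\int\omega(t,2^{-j})\,\nu(dt)\le C\sqrt{C_0}\,(j+1)\,2^{-j\min(\beta+a,4)/2}\|v\|_\alpha.$$

*(iii) There are polynomials $q_Q$ of degree less than $p$ such that*
$$\sum_{Q\in\mathcal Q_j}\sup_Q|v-q_Q|^2\le C2^{-j\beta}\|v\|_\alpha^2.$$

**Proof:** At scale $2^{-j}$, bound the second differences of $v_i$ by $4\sup|v_i|$ if $i\ge j$, and by $C4^{-j}\sup|D^2v_i|$ if $i<j$.

(i) By (2.5), the contribution of $v_i$ to the weighted $\ell_2$-norm over $\mathcal Q_j$ is at most $C2^{-(i-j)\beta/2}e_i$ in the first case and $C2^{-(j-i)(2-\alpha)}e_i$ in the second. For $\alpha<2$, apply Young's inequality.

For $\alpha=2$, choose $s$ with $\max(1,k/2)<s<2$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. The Sobolev–Poincaré inequality on $3Q$ gives
$$\sup_Q\omega(\cdot,r_Q)\le Cr_Q^2\inf_Q(\mathcal M|D^2v|^s)^{1/s}.$$
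Since $4-\beta=k$ and the cubes are disjoint, the claim follows from the boundedness of $\mathcal M$ on $L_{2/s}$.

(ii) Apply the Cauchy–Schwarz inequality over $\mathcal Q_{\min(i,j)}$, using $\sum\nu(Q)^2\le C_02^{-a\min(i,j)}$. Up to the factor $C\sqrt{C_0}\,e_i$, the contribution of $v_i$ is at most $2^{-ja/2-i\beta/2}$ if $i\ge j$, and $4^{-j}2^{i(4-\beta-a)/2}$ if $i<j$. Sum over $i$.

(iii) Take the Taylor polynomials of $\sum_{i<j}v_i$. Apply (2.5) with $s=p$ for $i<j$ and with $s=0$ for $i\ge j$. ∎

When Lemma 2 is applied to $w$, it is applied to the function $v$ in the definition of $[w]$.

## 3 Approximation error and local dimension

The resolution of $\lambda_\varepsilon$ is described by an adaptive partition of the kind introduced by Birman and Solomyak [BS67]. Call a dyadic cube *heavy* if $\Lambda_*(Q)r_Q^\beta\ge\varepsilon$. The maximal cubes that are not heavy form a finite partition $\mathcal P_\varepsilon$. Define

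$$g_Q:=\varepsilon r_Q^{-2\alpha},\qquad H_\varepsilon:=\sum_{Q\in\mathcal P_\varepsilon}\Lambda_*(Q)\log g_Q.$$

The quantity $\Lambda_*(Q)r_Q^\beta$ grows by a factor of at least $2^\beta$ from a cube to its parent. Therefore

$$\sum_{Q\text{ heavy}}\varepsilon r_Q^{-\beta}=\int\sum_{Q\ni t,\ Q\text{ heavy}}\frac{\varepsilon}{\Lambda_*(Q)r_Q^\beta}\,\Lambda_*(dt)\le\frac1{1-2^{-\beta}}.\tag{3.1}$$

Every cube of $\mathcal P_\varepsilon$ has a heavy parent, so the same sum over $\mathcal P_\varepsilon$ is also bounded by a constant.

**Proposition 2** *Under (2.1), every density $\lambda$ satisfies*
$$H(\lambda)\ge H_\varepsilon-C-C\varepsilon^{-1/2}\|f_\lambda-f_*\|.$$

**Proof:** Let $\eta_Q$ be standard cutoffs with values in $[0,1]$, equal to 1 on $Q$ and supported in $2Q$. Put $\chi_j:=1-\prod(1-\eta_Q)$, where the product is over the heavy cubes of $\mathcal Q_j$, and let

$$v:=\log\varepsilon+2\alpha\log2\sum_{j\ge0}\chi_j.$$

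Telescoping the product writes $\chi_j$ as a sum of functions as in Lemma 1, one for each heavy cube. Hence $[v]^2\le C/\varepsilon$ by (3.1).

If $j$ is the last index with $\chi_j(t)\neq0$, then $e^{v(t)}\le\varepsilon2^{2\alpha(j+1)}$. So $\int e^v\le C$, again by (3.1).

All strict ancestors of a cube $Q\in\mathcal P_\varepsilon$ are heavy, so $v\ge\log g_Q$ on $Q$. Thus $\langle v,\Lambda_*\rangle\ge H_\varepsilon$. By (2.3),
$$H(\lambda)\ge\langle v,\Lambda_*\rangle-[v]\,\|\lambda-\Lambda_*\|_{-\alpha}-C,$$
and (2.1) completes the proof. ∎

The next theorem bounds the error with no regularity assumption on the target.

**Theorem 1** *Suppose that (2.1) holds with $\alpha\le2$. For every $\Lambda_*$ supported at distance at least $\rho_0$ from the boundary, every $b$-stationary density satisfies*

$$\mathcal E(f_\lambda)\le C(1+b)\varepsilon,\qquad|H(\lambda)-H_\varepsilon|\le C(1+b).$$

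*In particular, $\mathcal E(f_{\lambda_\varepsilon})\le C\varepsilon$.*

**Proof:** Let $\pi_r$ be the uniform distribution on $[-r/2,r/2]^k$. For $Q\in\mathcal P_\varepsilon$, put $\lambda_Q:=(\Lambda_*|_Q)*\pi_{\rho_0r_Q}$. Then $\lambda_0:=\sum\lambda_Q$ is a probability density on $I$.

Since $Q$ is not heavy, $\lambda_Q\le Cg_Q1_{2Q}$. Hence $\lambda_0\le Cg$, where $g:=\sum g_Q1_{2Q}$, and $\int g\le C$ by (3.1). The numbers $g_Q$ grow geometrically with the level, and the cubes $2Q$ of one level have bounded overlap. So $\sum\sqrt{g_Q}\,1_{2Q}\le C\sqrt g$. Using $\log x\le2\sqrt x$, we get

$$H(\lambda_0)-H_\varepsilon=\sum_Q\int\lambda_Q\log\frac{\lambda_0}{g_Q}\le C\int\sqrt g\sum_Q\sqrt{g_Q}\,1_{2Q}\le C.$$

Next, the symmetry of $\pi_r$, Lemma 2(i) and Proposition 1 give

$$\langle w,\Lambda_*-\lambda_0\rangle\le C\Big(\sum_{Q\in\mathcal P_\varepsilon}\Lambda_*(Q)^2r_Q^\beta\Big)^{1/2}[w]\le C\sqrt\varepsilon\,[w]\le C\sqrt\Delta.$$

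By (2.3), $\langle w,\lambda_0\rangle\le H(\lambda_0)+b$. Combining these bounds with Propositions 1 and 2,

$$H_\varepsilon-C-C\sqrt\Delta\le H(\lambda)\le\langle w,\Lambda_*\rangle-\Delta+b\le H_\varepsilon+C+C\sqrt\Delta-\Delta+2b.$$

It follows that $\Delta\le C(1+b)$, which gives both claims. ∎

Let $Q_j(t)$ be the cube of $\mathcal Q_j$ that contains $t$. The *local dimension* of $\Lambda_*$ is
$$a(t):=\lim_{j\to\infty}-j^{-1}\log_2\Lambda_*(Q_j(t)),$$
when the limit exists. It then lies in $[0,k]$ almost everywhere. Put

$$\kappa(t):=\frac{k-a(t)}{\beta+a(t)},\qquad\kappa^+(t):=\frac{k-a(t)}{\min(\beta+a(t),4)}.$$

**Theorem 2** *Suppose that (2.1) holds and that $\Lambda_*$ is supported in the interior of $I$. Suppose also that, for $\Lambda_*$-almost every $t$, the local dimension exists and*

$$\beta+a(t)\le4\quad\text{or}\quad a(t)>k-1.\tag{3.2}$$

*Then, as $\varepsilon\to0$,*

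$$\int\Big|\frac{\log\lambda_\varepsilon}{L}-\kappa\Big|\,d\Lambda_*\to0,\qquad\frac1L\int_\varepsilon^1\frac{\mathcal E(f_{\lambda_s})}{s}\,\frac{ds}s\to\int\kappa\,d\Lambda_*.\tag{3.3}$$

*For each fixed $b$, the first limit holds uniformly over $b$-stationary densities in place of $\lambda_\varepsilon$.*

*If $\alpha\le5/2$, condition (3.2) is automatic. If $\alpha>5/2$, there is a target with $a\equiv k-1$ for which (3.3) holds with $1/4$ in place of $\kappa=1/(2\alpha-1)<1/4$.*

The main step of the proof is an upper bound on the height of the density.

**Lemma 3** *Assume that $a(t)$ exists almost everywhere. Fix $b$ and $\eta>0$, and choose a $b$-stationary density for each $\varepsilon$. Then*

$$\Lambda_*\{w>(\kappa^++\eta)L\}\to0,\qquad\Lambda_*\{a>k-1,\ w>(\kappa+\eta)L\}\to0.$$

**Proof:** In this proof, constants may depend on everything except $\varepsilon$. By Proposition 1, $[w]\le C\sqrt{L/\varepsilon}$.

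Fix $\tau>0$. By Egorov's theorem, all but an arbitrarily small part of the mass is covered by finitely many sets $B$ with the following property. For some $a_0\in[0,k]$ and $j_0$,

$$2^{-j(a_0+\tau)}\le\Lambda_*(Q_j(t))\le2^{-ja_0}\qquad(t\in B,\ j\ge j_0).$$

Fix such a set and put $\nu:=\Lambda_*|_B$, so that $\nu(Q)\le C_0r_Q^{a_0}$ for all dyadic cubes. Let $G:=\{t\in B: w(t)>xL\}$. Suppose that $\nu(G)\ge\eta_0>0$ along a sequence $\varepsilon\to0$. We bound $x$ in two ways.

*First bound.* Put $\sigma:=\min(\beta+a_0,4)$ and take $r=2^{-j}\asymp\varepsilon^{(1+\tau)/\sigma}$. By Lemma 2(ii), $\int\omega(t,r)\,\nu(dt)\to0$. Let $\nu_G$ be the normalized restriction of $\nu$ to $G$. The density $\nu_G*\pi_r$ is at most $Cr^{a_0-k}$, so (2.3) gives

$$xL-o(1)\le\langle w,\nu_G*\pi_r\rangle\le(k-a_0)\log(1/r)+C.$$

Thus $x\le(1+\tau)(k-a_0)/\sigma$. Since $a_0\le a\le a_0+\tau$ on $B$ and $\tau$ is arbitrary, the first claim follows.

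*Second bound.* Now let $a_0>k-1$, and take $r=2^{-j}\asymp\varepsilon^{(1+\tau)/(\beta+a_0)}$. By Lemma 2(iii) and the Cauchy–Schwarz inequality,

$$\sum_{Q\in\mathcal Q_j}\nu(Q)\sup_Q|w-q_Q|\le Cr^{(a_0+\beta)/2}[w]\to0.$$

Call $Q\in\mathcal Q_j$ *good* if $\sup_Q|w-q_Q|\le1$ and $\nu(G\cap Q)\ge\eta_0r^{a_0+\tau}/4$. At most $r^{-a_0-\tau}$ cubes meet $B$. So, for small $\varepsilon$, the good cubes carry $\nu$-mass at least $\eta_0/2$, and there are at least $cr^{-a_0}$ of them.

We now use a counting argument that also underlies the discrete Remez inequality of [Yom11]. By [Won93], the $s$-neighborhood of the zero set of a nonzero polynomial of degree less than $p$ has volume at most $C(k,p)s$ inside the unit cube. So the zero set meets at most $Cs^{1-k}$ cells of a grid of mesh $s$.

Put $\zeta:=2\tau/(a_0-k+1)$, and divide a good cube $Q$ into dyadic cells of side $rs$, where $s\asymp r^\zeta$. Each cell has $\nu$-mass at most $(rs)^{a_0}$. Hence the number of cells that meet $G$ is at least

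$$cr^\tau s^{-a_0}\ge c'r^{-\tau}s^{1-k}.$$

The polynomial $q_Q-(xL-2)$ is positive on $G\cap Q$. For small $\varepsilon$, some cell therefore meets $G$ and misses the zero set of this polynomial. On that whole cell, $w>xL-3$. Summing over the good cubes,

$$e^b\ge\int e^w\ge c\,r^{-a_0}(rs)^k\varepsilon^{-x}.$$

This gives $x\le(1+\tau)(k-a_0+k\zeta)/(\beta+a_0)$.

To obtain the second claim, first discard the set $\{k-1<a<k-1+\eta_1\}$, whose mass tends to zero with $\eta_1$. On the remaining part, $\zeta\to0$ uniformly as $\tau\to0$. ∎

**Proof of Theorem 2:** By (3.2) and Lemma 3, $(w/L-\kappa)_+\to0$ in $\Lambda_*$-probability. Since $w\le b+CL$, it also converges in $L_1(\Lambda_*)$.

Let $r_\varepsilon(t)$ be the side of the cube of $\mathcal P_\varepsilon$ containing $t$. The ratio $L^{-1}\log(1/r_\varepsilon(t))$ is bounded and tends to $1/(\beta+a(t))$ almost everywhere. Since $2\alpha/(\beta+a)-1=\kappa$, we get $H_\varepsilon/L\to\int\kappa\,d\Lambda_*$. By Propositions 1 and 2,

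$$\langle w,\Lambda_*\rangle+b\ge H(\lambda)+\Delta\ge H(\lambda)\ge H_\varepsilon-O(\sqrt L).\tag{3.4}$$

So the integral of $w/L-\kappa$ has nonnegative lower limit, while its positive part tends to zero in $L_1(\Lambda_*)$. This proves the first limit in (3.3). It is uniform because the choice of densities was arbitrary.

It now follows from (3.4) that $H(\lambda_\varepsilon)/L\to\int\kappa\,d\Lambda_*$ and $\Delta=o(L)$. The concave function $x\mapsto\min_\lambda[x\mathcal E(f_\lambda)+H(\lambda)]$ vanishes at $0$ and has the bounded supergradient $\mathcal E(f_{\lambda_{1/x}})$. Hence

$$\varepsilon^{-1}\mathcal E(f_{\lambda_\varepsilon})+H(\lambda_\varepsilon)=\int_\varepsilon^\infty\mathcal E(f_{\lambda_s})\,\frac{ds}{s^2},$$

which gives the second limit.

If $\alpha\le5/2$ and $a\le k-1$, then $\beta+a\le2\alpha-1\le4$, so (3.2) holds.

Finally, let $\alpha>5/2$, and let $\Lambda_*$ be uniform on $\{1/2\}\times[1/4,3/4]^{k-1}$. Then $a\equiv k-1$ and $\kappa^+=1/4$. Testing $u$ against $\sin^2\pi(t_1-1/2)$ gives $\int(t_1-1/2)^2\lambda\le C\delta\le C\sqrt{\varepsilon L}$. Applying (2.3) to $v=-(t_1-1/2)^2/\sqrt{\varepsilon L}$, we get $H(\lambda)\ge(1/4-o(1))L$. Use this bound in (3.4) and repeat the argument with the first claim of Lemma 3. ∎

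For example, take the monotone functions dictionary and a Cantor staircase whose Cantor set lies inside $(0,1)$. Then $a=\log2/\log3$, and the logarithmic average of $\mathcal E(f_{\lambda_\varepsilon})/\varepsilon$ tends to $\log(3/2)/\log6$.

## 4 Finitely many atoms

For atomic targets, no averaging over $\varepsilon$ is needed.

**Theorem 3** *Suppose that the loss is quadratic, that (2.1) holds, and that $\Lambda_*$ is supported on finitely many interior points $t_1,\dots,t_N$. If $\beta\le4$, suppose also that (2.2) holds. Then*

$$\lim_{\varepsilon\to0}\frac{\mathcal E(f_{\lambda_\varepsilon})}{\varepsilon}=\frac k{\min(\beta,4)}.$$

Together with [KM10, Theorem 1], this implies that, for such a target and small $\varepsilon$, every oracle satisfies $\|f_\lambda-f_*\|^2\vee\gamma^2(\log\lambda)\varepsilon^2\ge c\varepsilon$. This is why the sparsity inequalities of that theorem have an additive term that does not vanish.

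**Proof:** The idea is to dilate the solution about the atoms, as in Pohozaev's identity [Poh65]. Constants may depend on $\Lambda_*$. Here $\lambda=\lambda_\varepsilon=e^w$, $\mathcal E(f_\lambda)=\delta^2$ and $\Delta=2\delta^2/\varepsilon$. Put

$$\bar\delta:=\max(\delta,\sqrt\varepsilon),\qquad\varphi:=\varepsilon w/\bar\delta.$$

By Proposition 1, $\bar\delta\to0$, $[\varphi]\le C$, $0\le\max\varphi\le C\sqrt\varepsilon L$ and $\langle\varphi,\Lambda_*\rangle\ge0$. So $\varphi$ is bounded, and it tends to zero at each $t_j$ and uniformly on $\{\lambda\ge\varepsilon\}$.

Let $d(t)$ be the distance from $t$ to the set of atoms. Fix $\rho_1<1/16$ such that the closed balls $B(t_j,4\rho_1)$ are disjoint and interior to $I$. Let $\chi_j$ be smooth cutoffs with values in $[0,1]$, supported in $B(t_j,\rho_1)$ and equal to 1 near $t_j$. Let $V$ be a smooth vector field supported in the balls $B(t_j,4\rho_1)$, with $V(t)=t-t_j$ on $B(t_j,3\rho_1)$.

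*Step 1: concentration.* Choose a smooth $\eta$ supported in the unit ball, with $\eta(0)=1$ and $1-\eta(z)\ge c\min(1,|z|^2)$. For $2^{-i}\le\rho_1$, the function $\eta_i:=\sum_j\eta(2^i(\cdot-t_j))$ satisfies $-\langle\eta_i,u\rangle=\int(1-\eta_i)\lambda$. Lemma 1 therefore gives

$$\sum_{i\ge0}U_i^2\le C\delta^2,\qquad U_i:=2^{-i\beta/2}\int\min(1,4^id^2)\,\lambda.\tag{4.1}$$

The finitely many terms with $2^{-i}>\rho_1$ are controlled by the first of the others. In particular, $\int d^2\lambda\le C\delta$, and so $\int\lambda\operatorname{div}V\to k$.

Since $\varepsilon=o(\bar\delta)$, we also obtain the following. If the functions $\psi=\psi_\varepsilon$ are uniformly bounded and tend to zero uniformly on $\{\lambda\ge\varepsilon\}$, then

$$\int_{d>\rho}|\psi|\lambda=o(\bar\delta)\quad\text{for every }\rho>0.\tag{4.2}$$

*Step 2: the case $\beta>4$.* Now $\varphi$ is bounded in $C^{2,\sigma}$ for some $\sigma>0$. On the support of $V$, for all small $s>0$,
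$$|\nabla\varphi|\le(\max\varphi-\varphi)/s+Cs.$$
Hence $\nabla\varphi\to0$ at the atoms and uniformly on $\{\lambda\ge\varepsilon\}\cap\operatorname{supp}V$. Put

$$\varphi_1(t):=\sum_j\chi_j(t)\big(2\varphi(t_j)+\nabla\varphi(t_j)\cdot(t-t_j)\big),\qquad\psi:=V\cdot\nabla\varphi-2\varphi+\varphi_1.$$

Then $[\varphi_1]\to0$, so $\langle\varphi_1,u\rangle=o(\bar\delta)$. By Taylor's formula, $|\psi|\le Cd^{2+\sigma}$, so $\int_{d\le\rho}|\psi|\lambda\le C\rho^\sigma\delta$. Together with (4.2), this gives $\langle\psi,u\rangle=o(\bar\delta)$. Multiplying by $\bar\delta/\varepsilon$, we obtain

$$\langle V\cdot\nabla w,u\rangle+2\Delta=o(\bar\delta^2/\varepsilon).$$

Since $V$ vanishes at the atoms, the first term equals $\int V\cdot\nabla\lambda=-\int\lambda\operatorname{div}V$, which tends to $-k$. Thus $4\delta^2/\varepsilon\to k$.

*Step 3: if $\beta\le4$, then $u/\bar\delta\to0$ weakly in $W^{-\alpha}$.* By (2.1), it suffices to show that every weak limit $g$ of $f_u/\bar\delta$ in $L_2(\Pi)$ is zero. Along a subsequence, $\varphi$ converges uniformly to a function $\varphi_0(t)=\text{const}-2\Pi(gh_t)$. It satisfies $[\varphi_0]<\infty$, $\varphi_0\le0$ and $\varphi_0(t_j)=0$. Therefore

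$$\bar\delta^{-1}\int|\varphi_0|\lambda=-\langle\varphi_0,u\rangle/\bar\delta\to2\|g\|^2.$$

We show that the left side tends to zero. By (4.2), only small neighborhoods of the atoms matter. Let $e_i$ be the band norms of an extension of $\varphi_0$. By the sign of $\varphi_0$ and (2.5), for $|z|\le\rho_1$,

$$|\varphi_0(t_j+z)|\le2\varphi_0(t_j)-\varphi_0(t_j+z)-\varphi_0(t_j-z)\le C\sum_ie_i2^{-i\beta/2}\min(1,4^i|z|^2).$$

By (4.1), for every $i_0$ and all large $i_1$,

$$\int_{d\le2^{-i_1}}|\varphi_0|\lambda\le C\delta\Big(\sum_{i>i_0}e_i^2\Big)^{1/2}+C(i_0)\int_{d\le2^{-i_1}}d^2\lambda.$$

Since $\beta\le4$, the last integral is at most $U_i$ for every $i\le i_1$. By (4.1), it is then at most $C\delta/\sqrt{i_1}$. Taking first $i_0$ and then $i_1$ large, we conclude that $g=0$.

*Step 4: dilation for $\beta\le4$.* Fix $|\theta|\le1$. Let a superscript $\theta$ denote the image of a measure under the flow of $V$ at time $\theta$. The flow fixes $\Lambda_*$, so $u^\theta=\lambda^\theta-\Lambda_*$. By the change of variables formula and Step 1,

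$$H(\lambda^\theta)=H(\lambda)-k\theta+o(1).$$

Put $u_j:=\chi_ju$. The measure $u-\sum u_j$ is nonnegative, and its mass is $o(\bar\delta)$ by Step 3. So both it and its image have $W^{-\alpha}$-norm $o(\bar\delta)$. The flow acts on $u_j$ as the dilation by $e^\theta$ about $t_j$.

The kernel of the form $\|\cdot\|_{-\alpha}^2$ is the Bessel kernel, or its periodization on the torus. It is smooth off the diagonal, and near the diagonal the two versions differ by a smooth function. By Step 3, smooth kernels contribute $o(\bar\delta^2)$. Hence

$$\|u^\theta\|_{-\alpha}^2=\sum_j\int\frac{|\hat u_j(e^\theta y)|^2}{(1+|y|^2)^\alpha}\frac{dy}{(2\pi)^k}+o(\bar\delta^2)=e^{\beta\theta}\sum_j\int\frac{|\hat u_j(y)|^2}{(e^{2\theta}+|y|^2)^\alpha}\frac{dy}{(2\pi)^k}+o(\bar\delta^2).$$

Since $\hat u_j/\bar\delta\to0$ locally uniformly, the right side equals $e^{\beta\theta}\|u\|_{-\alpha}^2+o(\bar\delta^2)$. By (2.2), $\mathcal E(f_{\lambda^\theta})=e^{\beta\theta}\delta^2+o(\bar\delta^2)$. Minimality of $\lambda$ now gives

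$$(e^{\beta\theta}-1)\delta^2-k\theta\varepsilon\ge-o(\bar\delta^2).$$

The choice $\theta=-1$ shows that $\delta^2=O(\varepsilon)$. Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $\theta\to0$ from each side. This yields $\delta^2/\varepsilon\to k/\beta$. ∎

## 5 Bounding the mass outside the support

In this section, $h_t=1_{[0,t]}$, $\Pi$ is uniform on $[0,1]$, and $\Lambda_*$ is an arbitrary probability measure on $[0,1]$. Let $d(t)$ be the distance from $t$ to its support.

**Theorem 4** *(i) For any loss of quadratic type, every $b$-stationary density satisfies*

$$\lambda(t)\le\frac{\pi^2e^{4b}}{4m}\,\frac{\varepsilon}{d(t)^2},\qquad0<t<1.$$

*(ii) For the quadratic loss, $\mathcal E(f_{\lambda_\varepsilon})\le\varepsilon$.*

*(iii) For the quadratic loss, let $x_1<x_2$ be points of the support with no support between them, and put $l:=x_2-x_1$. Then*

$$\frac{\lambda_\varepsilon(t)}\varepsilon\to\frac{(\pi/l)^2}{\sin^2(\pi(t-x_1)/l)},\qquad x_1<t<x_2.$$

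If the support lies in a union of $N$ intervals, (i) shows that $\lambda_\varepsilon$ puts mass at most $CN\varepsilon/\rho$ at distance more than $\rho$ from this union. For the quadratic loss and $b=0$, the midpoint of a gap shows that the constant in (i) is optimal. By Theorem 3, the constant in (ii) is optimal too, and step functions with interior jumps are asymptotically the worst targets. Part (i) is a bound of Keller–Osserman type [Kel57], [Oss57].

**Proof:** (i) Put $g:=f_\lambda-f_*$. By (2.4), $\varepsilon w'=-c_\lambda g$. Off the support, $g'=-\lambda$.

Fix $t_0$ with $d(t_0)>0$. Suppose that $g(t_0)\le0$; the other case is symmetric. Then $f_*(t_0)>0$, so there is support to the right of $t_0$, and $t_0+d(t_0)\le1$. On $[t_0,t_0+d(t_0))$, the function $y(t):=\int_{t_0}^t\lambda$ satisfies $y\le-g$. Hence

$$(e^w)'\ge(2m/\varepsilon)\,e^wy\ge(2m/\varepsilon)\,e^{-b}yy'.$$

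Integrating, we get $y'\ge e^{-2b}(\lambda(t_0)+my^2/\varepsilon)$. Since $y$ stays finite,

$$e^{-2b}d(t_0)\le\int_0^\infty\frac{dy}{\lambda(t_0)+my^2/\varepsilon}=\frac\pi2\sqrt{\frac\varepsilon{m\lambda(t_0)}}.$$

(ii) We use convexity of the risk in the quantile function (cf. [BCDP15]). Let $F,F_*$ be the distribution functions of $\lambda=\lambda_\varepsilon$ and $\Lambda_*$, and let $q,q_*$ be their quantile functions. By (2.4), $\varepsilon\lambda'=2\lambda(F-F_*)$.

The map $\Theta:=q_*\circ F$ is nondecreasing with values in $[0,1]$. Integration by parts therefore gives $\int_0^1\lambda'(x)(\Theta(x)-x)\,dx\le1$. Substituting $y=F(x)$,

$$2\int_0^1\big(y-F_*(q(y))\big)\big(q_*(y)-q(y)\big)\,dy\le\varepsilon.\tag{5.1}$$

The two factors in the integrand have the same sign.

On the other hand, $\mathcal E(f_\lambda)=\int(F-F_*)^2$ is the integral of $2|y-F_*(x)|$ over the region between the two graphs. For fixed $y$, the variable $x$ runs between $q(y)$ and $q_*(y)$. There, $|y-F_*(x)|\le|y-F_*(q(y))|$. So $\mathcal E(f_\lambda)$ is at most the left side of (5.1).

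(iii) The Lipschitz function $v:=\log(\lambda_\varepsilon/\varepsilon)$ satisfies $v''=2e^v-2\Lambda_*/\varepsilon$ on $(0,1)$. Let $\tilde v$ be the solution of $\tilde v''=2e^{\tilde v}$ that agrees with $v$ on the gap, and let $J\supset[x_1,x_2]$ be its maximal interval of existence.

The difference $z:=\tilde v-v$ vanishes on the gap and solves $z''=c(t)z+2\Lambda_*/\varepsilon$, where $c\ge0$ is locally bounded. Picard iteration shows that $z\ge0$ on $J\cap[0,1]$.

Since $\tilde v'^2/4-e^{\tilde v}$ is constant, $e^{\tilde v}$ has one of the forms

$$\frac{\sigma^2}{\sin^2\sigma(t-s)},\qquad\frac1{(t-s)^2},\qquad\frac{\sigma^2}{\sinh^2\sigma(t-s)}.$$

In each case, $e^{\tilde v}\le\pi^2/(4\operatorname{dist}(t,\partial J)^2)$. Only the first form has a bounded interval $J$, and then $\sigma=\pi/|J|$.

Suppose that $J$ contains a fixed neighborhood of $x_1$ or $x_2$ along a sequence $\varepsilon\to0$. Then $\lambda_\varepsilon$ gives mass $O(\varepsilon)$ to a smaller neighborhood of that point. This is impossible, since $\lambda_\varepsilon\to\Lambda_*$ weakly by (ii). So the endpoints of $J$ converge to $x_1$ and $x_2$, and the claim follows. ∎

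## 6 Bounding random error

Let $R_n$ be the Rademacher process based on the sample. As usual, suprema are taken to be measurable. We assume that

$$\mathbb E\sup_{t\in I}|R_n(h_t)|\le A_1n^{-1/2},\qquad n\ge1.\tag{6.1}$$

By Dudley's bound, this follows from the complexity assumption (4.1) of [KM10]. In particular, it holds for the monotone functions dictionary. Constants may now depend on $A_1$.

**Theorem 5** *Suppose that (6.1) holds. For every $x>0$, with probability at least $1-e^{-x}$ and for all $\varepsilon$ simultaneously, $\hat\lambda_\varepsilon$ is $b$-stationary with*

$$b=\frac C\varepsilon\sqrt{\frac{1+x}n}.$$

*On this event, Theorems 1 and 4(i) apply to $\hat\lambda_\varepsilon$ under their respective assumptions. Moreover, let $\varepsilon=\varepsilon_n\to0$.*

*(i) Under the assumptions of Theorem 2, if $\liminf\sqrt n\,\varepsilon>0$, then $\int|L^{-1}\log\hat\lambda_\varepsilon-\kappa|\,d\Lambda_*\to0$ in probability. Consequently, with $\hat\kappa:=(L^{-1}\log\hat\lambda_\varepsilon)_+$,*

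$$\int\Big|\frac{k-\beta\hat\kappa(t)}{1+\hat\kappa(t)}-a(t)\Big|\,\Lambda_*(dt)\to0\quad\text{in probability}.$$

*(ii) Under the assumptions of Theorem 3, if $\sqrt n\,\varepsilon\to\infty$, then $\mathcal E(f_{\hat\lambda_\varepsilon})/\varepsilon\to k/\min(\beta,4)$ in probability.*

**Proof:** The formula for $\log\hat\lambda_\varepsilon$ in Section 2 shows that $\hat\lambda_\varepsilon$ is $(Z_n/\varepsilon)$-stationary, where

$$Z_n:=\sup_{\lambda,t}|(P_n-P)(\ell'\bullet f_\lambda)h_t|.$$

The class of mixtures has Rademacher complexity at most $A_1n^{-1/2}$. By the contraction inequality (see [vdVW96]), the class $\{\ell'\bullet f_\lambda\}$ has complexity at most $Cn^{-1/2}$. So does the class of products, by the identity $4gh=(g+h)^2-(g-h)^2$ and a second contraction. Symmetrization and the bounded differences inequality give $Z_n\le C\sqrt{(1+x)/n}$ with probability at least $1-e^{-x}$.

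In case (i), $Z_n/\varepsilon$ is bounded in probability, so the uniform statement of Theorem 2 applies. The map $\kappa\mapsto(k-\beta\kappa)/(1+\kappa)$ is Lipschitz on $[0,\infty)$ and sends $\kappa(t)$ to $a(t)$.

For (ii), subtract the formulas for the two log-densities and integrate against $\hat\lambda_\varepsilon-\lambda_\varepsilon$. As in inequality (4.9) of [KM10], this gives

$$2m\|f_{\hat\lambda_\varepsilon}-f_{\lambda_\varepsilon}\|^2+\varepsilon\int(\hat\lambda_\varepsilon-\lambda_\varepsilon)\log\frac{\hat\lambda_\varepsilon}{\lambda_\varepsilon}\le2Z_n.$$

The integral is nonnegative and $Z_n/\varepsilon\to0$ in probability. It remains to apply Theorem 3. ∎
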